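# Line artefacts and $L^2$ instability in consistent generalized sampling of images

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consistent generalized sampling recovers a function from its low-frequency Fourier samples by minimizing the $\ell^1$ norm of its wavelet coefficients. Poon proved $\ell^1$ error bounds for this scheme and observed in one dimension that its $L^2$ error matches that of least squares. We show that this agreement breaks down for images. We work on the torus of dimension $d\ge2$, with the separable basis generated by any real, bounded, compactly supported orthonormal wavelet. If all frequencies in a diamond of size $K$ are sampled, the worst-case noise amplification and the quasi-optimality constant in $L^2$ are at least of order $K^{(d-1)/2}$. They have exactly this order when $K$ satisfies a non-resonance condition. For least squares both are bounded. The lower bound holds for every minimizer, and the noise bound extends to the penalized problem with any value of its parameter.

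We also prove lower bounds of order $K^{(d-1)/4}$ for balls, $K^{(d-1)/(d+1)}$ for cubes of almost all sizes, and $K^{1/2}$ for $2^n\times2^n$ grids with Daubechies wavelets. Along explicit sequences of sampling sets, the scheme diverges for Baire-generic images in $L^2$. Finally, a variant with a smoothly tapered data term is consistent, stable and quasi-optimal in $L^2$.

**Keywords:** Generalized sampling, Basis pursuit, Wavelets, Fourier series, Stability

**MSC:** 94A20, 42C40, 65T60, 41A25

## 1 Introduction

A square integrable function on the torus $\mathbb T^d$ is determined by its Fourier coefficients, but a measuring device returns only those in a finite set $\Omega\subset\mathbb Z^d$. The resulting partial Fourier sum $P_\Omega f$ can approximate $f$ poorly even when $f$ has an accurate short wavelet expansion. Generalized sampling seeks to turn these samples into a reconstruction that is as accurate as the wavelet expansion and is insensitive to noise.

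This paper concerns the reconstruction
$$
\min_u\ \|u\|_{\ell^1}\quad\text{subject to}\quad P_\Omega u=y, \tag{1.1}
$$
where $\|u\|_{\ell^1}$ is the $\ell^1$ norm of the wavelet coefficients of $u$. We also treat its penalized form
$$
\min_u\ \tau\|u\|_{\ell^1}+\tfrac12\|P_\Omega u-y\|_2^2,\qquad \tau>0. \tag{1.2}
$$

### 1.1 Existing approaches

The consistent reconstructions of Unser and Aldroubi [16] reproduce the samples, but may be severely ill-conditioned. Adcock and Hansen [3] gave up consistency and fitted the samples by least squares in a smaller space $V$. For wavelets and Fourier samples, the dimension of $V$ can be proportional to $\#\Omega$, in one and in two dimensions [4, 5]. From data $y=P_\Omega f+z$, least squares then returns a function $u$ with
$$
\|u-f\|_2\le C\big(\operatorname{dist}_{L^2}(f,V)+\|z\|_2\big). \tag{1.3}
$$

Poon [15] proposed (1.1), which is consistent and requires no choice of $V$. She bounded its error by the $\ell^1$ tail of the coefficients of $f$, with a linear sampling rate for sufficiently smooth wavelets. Her one-dimensional experiments show the same $L^2$ rates as least squares, and she pointed to the two-dimensional theory as a foundation for magnetic resonance imaging (MRI). Her theorems do not give (1.3) and do not address noise. Adcock [1] compared weighted $\ell^1$ minimization with least squares for pointwise data, again through $\ell^1$ tails.

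### 1.2 Main results and overview

We ask whether (1.1) satisfies (1.3) for images. In the periodic setting it does not, in any dimension $d\ge2$ and for any of the wavelets described in Section 1.4. For a fully sampled diamond of non-resonant size $K$, the best constant in (1.3) has exact order $K^{(d-1)/2}$ (Theorem 2.2). Balls and Cartesian grids also suffer a polynomial loss, under the conditions of Theorem 2.3. The loss carries over to rates of convergence (Theorem 2.5).

The cause is geometric. Consider a plane wave whose frequency lies near an extreme point of $\Omega$, and gather its wavelet coefficients into a thin tube along its direction of oscillation. This costs nothing in $\ell^1$. It spreads the spectrum along a hyperplane that almost misses $\Omega$, so the norm of the data barely changes. The $L^2$ norm, however, grows like the inverse square root of the cross-section of the tube.

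The work lies in cancelling the aliases that orthonormal wavelets create inside $\Omega$, and in forcing *every* minimizer into the tube. Since the mechanism uses the sharp edge of $\Omega$, one may expect a taper to remove it. Theorem 2.6 confirms this.

Section 2 states the results and Section 3 relates them to compressed sensing. Sections 4 and 5 prove the lower and upper bounds, and Section 6 gives an explicit example.

### 1.3 Magnetic resonance imaging and related works

Problem (1.2) is a standard model for MRI reconstruction [14], and sparse regularization has served as a stable benchmark for learned methods [7]. Alaifari, Alberti and Gauksson [6] showed that sparse regularization can nevertheless amplify spikes, by an amount governed by the undersampling factor. For our diamonds, balls and cubes that factor is bounded: no interior frequency is missing, and all minimizers lie in one space of dimension $O(\#\Omega)$.

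Several ingredients have precedents. Benedetto and Li [8] observed that a measure of minimal total variation with prescribed Fourier coefficients can be supported on lines. The geometry of a tube and a tangent hyperplane is that of the Knapp example in Fourier restriction theory. Localization by a quadratically decaying dual polynomial is used in super-resolution [10]. Our upper bounds use fractional powers of analytic functions with positive real part, a classical device in the theory of conjugate functions [13].

### 1.4 Notation

Throughout, $d\ge2$ and functions are complex valued. We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb T^d)$, $q'$ for the conjugate exponent, and $|x|$ for distance to the origin on a torus. Put $e_k(x)=e^{2\pi ik\cdot x}$ and $\mathcal S_\Omega=\operatorname{span}\{e_k:k\in\Omega\}$.

Let $\phi,\psi$ be a real, bounded, compactly supported orthonormal scaling function and its wavelet. We normalize $\int\phi=1$ and set $\hat\phi(t)=\int\phi(x)e^{-2\pi itx}dx$. We use the standard identities [12]
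$$
\sum_n\phi(\cdot-n)=1,\qquad \int\psi=0,\qquad \sum_n|\hat\phi(t+n)|^2=1. \tag{1.4}
$$
Let $\phi_{j,n}$ and $\psi_{j,n}$ be the periodizations of $2^{j/2}\phi(2^j\cdot-n)$ and $2^{j/2}\psi(2^j\cdot-n)$. The separable wavelet basis $\{\psi_\lambda\}$ consists of the constant function, given level $-1$, and the $d$-fold tensor products of a common level $j\ge0$ with at least one factor $\psi$. Such a product has level $|\lambda|=j$ and position $x_\lambda=2^{-j}n$.

Write $\Phi=\phi\otimes\dots\otimes\phi$. The space $V_j$ spanned by the $\psi_\lambda$ with $|\lambda|<j$ has the orthonormal basis $\{\Phi_{j,n}\}_n$, and $Q_j$ is the orthogonal projection onto it. Finally,
$$
u_\lambda=\langle u,\psi_\lambda\rangle,\qquad \|u\|_{\ell^1}=\sum_\lambda|u_\lambda|,\qquad \|u\|_{\ell^\infty}=\sup_\lambda|u_\lambda|.
$$
The sets of minimizers of (1.1) and (1.2) are denoted by $\mathcal R_0(y)$ and $\mathcal R_\tau(y)$.

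## 2 The stability of the consistent scheme

**Definition 2.1.** The *amplification constant* $\kappa_q(\Omega,L)$ is the least $\kappa\in[0,\infty]$ such that
$$
\|u-f\|_q\le\kappa\|z\|_2\qquad\text{for all } f\in V_L,\ z\in\mathcal S_\Omega,\ u\in\mathcal R_0(P_\Omega f+z).
$$

The constant $\kappa_2$ also measures accuracy without noise. Indeed, $P_\Omega f+z$ are the exact samples of $f+z$, and the samples of any $g$ have this form with $f=Q_Lg$. Hence the best constant in
$$
\|u-g\|_2\le C\operatorname{dist}_{L^2}(g,V_L),\qquad u\in\mathcal R_0(P_\Omega g),
$$
differs from $\kappa_2$ by at most one.

The bandwidth $K$ and the resolution $L$ will be integers with
$$
\Lambda_0\le 2^{-L}K\le\Lambda. \tag{2.1}
$$
In all statements, $\Lambda_0$ is a sufficiently large constant. It depends on $d$ and the wavelet, and on the parameters $\sigma$, $\mathbf a_i$, $\chi$ when these occur. The number $\Lambda\ge\Lambda_0$ is arbitrary, and $K$ is sufficiently large. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on these quantities and on $q$, but not on $K$, $L$ or $\tau$.

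### 2.1 Main results

Define the cube $\square_K=\{-K,\dots,K\}^d$ and the diamond
$$
\Diamond_K=\{k\in\mathbb Z^d:\ |k_1-k_2-\dots-k_d|\le K,\ \ |k_1+k_i|\le K\text{ for }2\le i\le d\}.
$$
In the plane, $\Diamond_K=\{|k_1|+|k_2|\le K\}$. For $0<\sigma\le1/2$, call $K$ *$\sigma$-non-resonant* if
$$
\operatorname{dist}(2^{2-L}K,\mathbb Z)\ge\sigma. \tag{2.2}
$$
For large $L$ this holds for a proportion of about $1-2\sigma$ of the bandwidths.

**Theorem 2.2.** *Assume (2.1). Then $\kappa_2(\Diamond_K,L)\gtrsim K^{(d-1)/2}$. If $K$ is $\sigma$-non-resonant, then*
$$
\kappa_2(\Diamond_K,L)\asymp K^{(d-1)/2}.
$$

This follows from two more general results. The first shows that the loss cannot be avoided by selecting a minimizer or by choosing $\tau$.

**Theorem 2.3.** *Assume (2.1) and one of the following.*

*(i) $\Omega$ is a finite set containing all $k$ with $|k_1|\le K-1$ and $|k_2|+\dots+|k_d|\le1$. Put $B=K$ and $M=\#\{k\in\Omega:|k_1|\ge K-1\}$.*

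*(ii) $\Omega=\square_K$, and the interval $[2K-1,\,2K-1+B]$ contains no multiple of $2^L$, where $B=\lfloor K^{2/(d+1)}\rfloor$. Put $M=1$.*

*(iii) $d=2$, the wavelet is a Daubechies wavelet of any order, including Haar, $K$ is a power of two, and $\square_{K-1}\subset\Omega\subset\square_K$. Put $B=K$ and $M=1$.*

*Then for every $\tau\ge0$ there are $f\in V_L$ and $0\ne z\in\mathcal S_\Omega$ such that every $u\in\mathcal R_\tau(P_\Omega f+z)$ satisfies*
$$
\|u-f\|_q\gtrsim M^{-1/2}B^{(d-1)/q'}\|z\|_2,\qquad 1\le q\le\infty. \tag{2.3}
$$
*One can take $f=0$ in case (iii), and in the other cases when $2^L$ divides $K-1$.*

**Theorem 2.4.** *Assume (2.1). Let $\mathbf a_1,\dots,\mathbf a_d\in\mathbb Z^d$ be linearly independent, and let $\Omega=\{k\in\mathbb Z^d:|\mathbf a_i\cdot k|\le K\text{ for all }i\}$.*

*(i) If $K$ is $\sigma$-non-resonant, then $\kappa_2(\Omega,L)\lesssim K^{(d-1)/2}$.*

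*(ii) There is $q_0>1$, independent of $K$ and $L$, such that $\kappa_q(\Omega,L)\lesssim K^{(d-1)/q'}$ for $1<q\le q_0$, whether or not (2.2) holds.*

*Proof of Theorem 2.2.* The diamond has the form required in Theorem 2.4, with $\sum_i\mathbf a_i=(d,0,\dots,0)$. It also satisfies Theorem 2.3(i). If $k\in\Diamond_K$ and $k_1\ge K-1$, the non-negative integers $K-\mathbf a_i\cdot k$ determine $k$ and have sum at most $d$. Thus $M\lesssim1$. ∎

### 2.2 Rates of convergence

For $s\ge0$, let $\mathcal A^s$ be the Hilbert space of all $f$ with $\sum_\lambda4^{s|\lambda|}|f_\lambda|^2<\infty$. Thus $\mathcal A^0=L^2$. For $f\in\mathcal A^s$, both $Q_Lf$ and the least squares reconstruction have error $O(K^{-s})$.

**Theorem 2.5.** *Consider one of the following sequences.*

*(a) $\Omega_j=\Diamond_{K_j}$ with $K_j=r2^j+1$ for a fixed integer $r\ge1$, and $\gamma=(d-1)/2$.*

*(b) $\Omega_j=\square_{K_j}$ with $K_j=2^j+1$, and $\gamma=(d-1)/(d+1)$.*

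*(c) $\Omega_j=\{-K_j,\dots,K_j-1\}^2$ with $K_j=2^j$, a Daubechies wavelet, and $\gamma=1/2$.*

*For each $s\ge0$ there is a dense $G_\delta$ set of $f\in\mathcal A^s$ such that, for all $t<\gamma$,*
$$
\limsup_{j\to\infty}\ K_j^{\,s-t}\min_{u\in\mathcal R_0(P_{\Omega_j}f)}\|u-f\|_2=\infty .
$$
*In case (a), if $r$ is odd and sufficiently large, the exponent is sharp: for every $f\in\mathcal A^s$, all minimizers satisfy $\|u-f\|_2=O(K_j^{\gamma-s})$.*

In particular, when $s<\gamma$, the reconstructions of a generic $f\in\mathcal A^s$ from exact samples are unbounded in $L^2$.

### 2.3 A tapered scheme

Fix a real $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi(0)=1$, and define $Te_k=\chi(k/K)e_k$.

**Theorem 2.6.** *Assume (2.1), and let $\Omega$ be a finite set containing all $k$ with $\chi(k/K)\ne0$. Let $1\le q\le\infty$, $f\in L^q$, $z\in\mathcal S_\Omega$ and $y=P_\Omega f+z$. Every minimizer $u$ of*
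$$
\|u\|_{\ell^1}+K^{d/2}\|T(u-y)\|_1 \tag{2.4}
$$
*satisfies*
$$
\|u-f\|_q\lesssim\operatorname{dist}_{L^q}(f,V_L)+\|z\|_q.
$$
*The function $\tilde u=u+y-P_\Omega u$ is consistent, that is, $P_\Omega\tilde u=y$. For $q=2$ it obeys the same bound.*

Neither $L$ nor the noise level enters (2.4).

### 2.4 Discussion

**Other sampling sets.** A Euclidean ball of radius in $[K,K+1)$ satisfies Theorem 2.3(i) with $M\lesssim K^{(d-1)/2}$, so $\kappa_2\gtrsim K^{(d-1)/4}$. For the radius $((K-1)^2+1)^{1/2}$ we have $M=4d-2$, and the exponent rises to $(d-1)/2$. Case (ii) gives $\kappa_2\gtrsim K^{(d-1)/(d+1)}$ for cubes, and excludes a proportion of bandwidths that tends to zero. Case (iii) gives $\kappa_2\gtrsim K^{1/2}$ for the usual $2^n\times2^n$ grids.

**Other norms.** Theorems 2.3 and 2.4 give the exact order $\kappa_q\asymp K^{(d-1)/q'}$ for $1<q\le q_0$. This holds for diamonds of every large size, and for $\square_K$ in case (iii). For these sets, amplification is unbounded in every $L^q$ with $q>1$.

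**Exact recovery.** By Theorem 2.4(ii) with $z=0$, every $f\in V_L$ is recovered exactly from clean samples on a cube or a diamond. The instability is therefore not caused by a shortage of samples. It is also compatible with the $\ell^1$ estimates of [15].

## 3 Links with compressed sensing

Robustness of (1.1) to unknown noise is usually derived from a quotient property together with a restricted isometry or $\ell^2$ null space property [9, 17]. For cubes and diamonds a quotient property holds: by Lemma 4.1 and duality, the optimal value of (1.1) is $O((\#\Omega)^{1/2}\|y\|_2)$. Our results show that exact recovery of $V_L$ cannot replace the second hypothesis.

Cohen, Dahmen and DeVore [11] proved that uniform $\ell^2$ instance optimality requires essentially full sampling. That obstruction concerns best sparse approximation and applies to all decoders. Our benchmark is linear approximation, which least squares attains, so the obstruction here belongs to the decoder. The $L^2$ rates of [2] concern different decoders and randomized sampling, and are not affected.

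## 4 Proofs of the lower bounds

### 4.1 Preliminary results

We also use the orthonormal basis $\{\psi_\mu\}_{\mu\in I}$, $I=I_0\cup I_1$, in which $I_0$ indexes the functions $\Phi_{L,n}$ and $I_1$ indexes the wavelets of level at least $L$. Translations by $2^{-L}\mathbb Z^d$ permute each of these two families. Each $\psi_\mu$ is supported within $O(1/K)$ of its position $x_\mu$, and $\|\psi_\mu\|_1\lesssim K^{-d/2}$.

The Jackson kernel $\mathcal J_N$ is a non-negative trigonometric polynomial on $\mathbb T$, of degree at most $N$ and mean one. It satisfies
$$
\mathcal J_N(t)+N^{-1}|\mathcal J_N'(t)|\lesssim N(1+N|t|)^{-4}.
$$

Since $P_\Omega\psi_\lambda\to0$, the map $P_\Omega$ is weak-star continuous on $\ell^1$. Hence all our minimization problems have solutions. The optimal value of (1.1) is a norm of $y\in\mathcal S_\Omega$. A norming functional for $y$ is a *certificate* $p\in\mathcal S_\Omega$: for every minimizer $u$,
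$$
\|p\|_{\ell^\infty}\le1,\qquad u_\lambda\overline{p_\lambda}=|u_\lambda|\quad\text{for all }\lambda. \tag{4.1}
$$

**Lemma 4.1.** *Let $p$ have spectrum in $\{|k|\lesssim K\}$, and let $\|p\|_{\ell^\infty}\le1$. Then*
$$
\|p\|_\infty\lesssim K^{d/2},\qquad |p_\lambda|\lesssim(2^{-|\lambda|}K)^{d/2},\qquad |\langle p,\Phi_{j,n}\rangle|\le C_1,
$$
*where $C_1$ depends only on $d$ and the wavelet. In particular, (4.1) forces $u\in V_{L+O(1)}$.*

*Proof.* Summing over levels gives $\|Q_jp\|_\infty\le C2^{jd/2}$, and hence the third bound. The kernel of $Q_j$ is $O(2^{jd})$, is supported within $O(2^{-j})$ of the diagonal, and reproduces constants. With Bernstein's inequality this gives
$$
\|p-Q_jp\|_q\lesssim2^{-j}\|\nabla p\|_q\lesssim2^{-j}K\|p\|_q. \tag{4.2}
$$
Take $q=\infty$ and $2^j\asymp K$ so large that the right side is at most $\frac12\|p\|_\infty$. This proves the first bound, and the second follows. ∎

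In the rest of this section, $\Gamma$ is either the $x_1$-axis or the main diagonal of $\mathbb T^d$. We put $\delta(x)=\operatorname{dist}(x,\Gamma)$ and $\delta_\lambda=\delta(x_\lambda)$. The next result reduces Theorem 2.3 to constructing an approximate minimizer and an approximate certificate.

**Proposition 4.2.** *Let $K^{1/d}\le B\le K$ and $M\ge1$. Suppose that $p\in\mathcal S_\Omega$ and a finite wavelet sum $v$ are both orthogonal to $V_L$, and that*

*(a) $\|p\|_\infty\lesssim K^{d/2}$ and $|p_\lambda|\le1-c\delta_\lambda^2+O(B^{-2})$ for $\lambda\in I_1$, with a fixed $c>0$;*

*(b) $m:=\|v\|_{\ell^1}\asymp K^{d/2}$ and $\operatorname{Re}\langle v,p\rangle\ge(1-O(B^{-2}))m$;*

*(c) $\|P_\Omega(v-f_0)\|_2\lesssim M^{1/2}$ for some $f_0\in V_L$.*

*Then the conclusion (2.3) holds, with $f$ a multiple of $f_0$.*

*Suppose also that $\Omega$ contains a ball about $0$ of radius $\gtrsim K$. Let $f_*$ be a fixed finite wavelet sum. Then for $K\ge K(f_*)$, all $a>0$ and all $u\in\mathcal R_0(P_\Omega(f_*+av))$,*
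$$
\|u-f_*\|_2\ge c(f_*)\,aB^{(d-1)/2}. \tag{4.3}
$$

*Proof.* After dividing $p$ by $1+O(B^{-2})$ and decreasing $c$, we may assume that $|p_\lambda|\le1-c\delta_\lambda^2$ on $I_1$.

*Step 1: concentration.* Suppose that, for some $a>0$ and a fixed $A\ge1$, a function $u$ satisfies
$$
\sum_{\lambda\in I_1}(1-|p_\lambda|)|u_\lambda|\le AB^{-2}am,\qquad \operatorname{Re}\langle u,p\rangle\ge am/2. \tag{4.4}
$$
Let $E=\{\lambda\in I_1:|p_\lambda|\ge1-4AB^{-2}\}$ and $p_E=\sum_{\lambda\in E}p_\lambda\psi_\lambda$. The first inequality gives $\sum_{I_1\setminus E}|u_\lambda|\le am/4$. The second then gives $\operatorname{Re}\langle u,p_E\rangle\ge am/4$.

By (a), the indices in $E$ have level $L+O(1)$ and satisfy $\delta_\lambda\lesssim A^{1/2}/B$. So $p_E$ is $O(K^{d/2})$ and is supported in a tube of measure $O_A(B^{1-d})$. Since $p_E\perp V_L$, Hölder's inequality yields
$$
\operatorname{dist}_{L^q}(u,V_L)\ge\frac{am}{4\|p_E\|_{q'}}\ge c(A)\,aB^{(d-1)/q'}. \tag{4.5}
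$$

*Step 2: the case $\tau=0$.* We first choose a trigonometric polynomial $p_*$, independent of $K$, with
$$
\|p_*\|_{\ell^\infty}\le1,\qquad \langle f_*,p_*\rangle=\|f_*\|_{\ell^1}.
$$
To obtain it, approximate $\sum_\lambda\operatorname{sgn}(f_{*,\lambda})\psi_\lambda$ closely in $L^2$. Then correct the finitely many coefficients on the support of $f_*$ by a small trigonometric polynomial. If $f_*=0$, take $p_*=0$, so that no extra assumption on $\Omega$ is needed.

For large $K$ we have $f_*\in V_L$ and $p_*\in\mathcal S_\Omega$. Wavelets have mean zero, so
$$
\varepsilon:=\sup_{\lambda\in I_1}|p_{*,\lambda}|\le C(f_*)K^{-d/2-1}\le C(f_*)B^{-2}.
$$
Put $\tilde p=(1-\varepsilon)p+p_*$ and $\mathcal G(u)=\|u\|_{\ell^1}-\operatorname{Re}\langle u,\tilde p\rangle$. Then $\|\tilde p\|_{\ell^\infty}\le1$, and $1-|\tilde p_\lambda|\ge(1-\varepsilon)(1-|p_\lambda|)$ on $I_1$. The pairing with $\tilde p$ is constant on the feasible set. Hence every minimizer $u$ satisfies
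$$
(1-\varepsilon)\sum_{I_1}(1-|p_\lambda|)|u_\lambda|\le\mathcal G(u)\le\mathcal G(f_*+av)\lesssim(B^{-2}+\varepsilon)am.
$$
Also $\langle u,p\rangle=a\langle v,p\rangle$. So (4.4) holds, and (4.3) follows. For (2.3), take $f_*=0$, $a=1$, $f=f_0$ and $z=P_\Omega(v-f_0)$.

*Step 3: the case $\tau>0$.* Take $f_*=0$, so that $\tilde p=p$, and set
$$
a=\tau K^{d/2},\qquad f=af_0,\qquad z=aP_\Omega(v-f_0)+\tau p.
$$
Then $\|z\|_2\lesssim aM^{1/2}$ and $y=aP_\Omega v+\tau p$. Up to a constant, the objective in (1.2) equals
$$
\tau\mathcal G(u)+\tfrac12\|P_\Omega(u-av)\|_2^2.
$$
Both terms are non-negative. Comparison with $av$ shows that a minimizer has $\mathcal G(u)\lesssim B^{-2}am$ and $\|P_\Omega(u-av)\|_2\lesssim a/B$. The latter bound gives $|\langle u-av,p\rangle|\lesssim am/B$. So (4.4) holds again, and (4.5) gives (2.3).

In both cases $\operatorname{Re}\langle z,p\rangle>0$, so $z\ne0$. ∎

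### 4.2 An extremal wave

Put $K'=K-1$. We consider two configurations, with transversal coordinates $y_2,\dots,y_d$.

- *Axis:* $S=\{(k,0,\dots,0):|k|\le K'\}$, $\omega=(K',0,\dots,0)$ and $y_i=x_i$.
- *Diagonal:* $S=\square_{K'}$, $\omega=(K',\dots,K')$ and $y_i=x_i-x_1$.

In both, $\Gamma=\{y_2=\dots=y_d=0\}$. Let
$$
w=\frac1{d-1}\sum_{i=2}^d\cos^2\pi y_i.
$$
Then $0\le w\le1$, $1-w\asymp\delta^2$ and $|\nabla w|\lesssim\delta$. The set $S+\operatorname{spec}w$ lies in $\Omega$ for the axis in case (i) of Theorem 2.3, and for the diagonal in case (ii).

**Lemma 4.3.** *There is a finite wavelet sum $u^0$, with spectrum in $\omega+2^L\mathbb Z^d$, such that*
$$
P_Su^0=e_\omega,\qquad \sum_{\lambda\in I_1}|u^0_\lambda|\asymp K^{d/2},\qquad \sum_{\mu\in I}|u^0_\mu||\psi_\mu|\lesssim1. \tag{4.6}
$$
*For the axis, $u^0$ depends only on $x_1$. If $2^L$ divides $K'$, then $Q_Lu^0=0$.*

*Moreover, there is $p\perp V_L$, with spectrum in $S+\operatorname{spec}w$, which satisfies Proposition 4.2(a) for every $B\le K$, and*
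$$
\operatorname{Re}\big(u^0_\lambda\overline{p_\lambda}\big)\ge\big(1-O(\delta_\lambda^2+K^{-2})\big)|u^0_\lambda|,\qquad\lambda\in I_1. \tag{4.7}
$$

*Proof.* Let $u^0$ minimize $\|u-Q_Lu\|_{\ell^1}$ subject to $P_Su=e_\omega$, and let $m$ be the minimum. As a function of the data, this minimum is a seminorm on $\mathcal S_S$ that vanishes on $P_SV_L$. A norming functional is therefore some $p^0\in\mathcal S_S$ with
$$
p^0\perp V_L,\qquad \|p^0\|_{\ell^\infty}\le1,\qquad \langle e_\omega,p^0\rangle=m.
$$

The maps $u\mapsto e_{-\omega}(t)u(\cdot+t)$, $t\in2^{-L}\mathbb Z^d$, preserve all these conditions. By averaging, we may assume that $u^0$ and $p^0$ have spectrum in $\omega+2^L\mathbb Z^d$.

For the axis we also integrate $u^0$ over $x_2,\dots,x_d$. This preserves the constraint and maps $V_L$ into itself. By (1.4), it maps each wavelet either to zero or to an average of wavelets of the same level. So it preserves minimality.

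We have $u^0_\lambda\overline{p^0_\lambda}=|u^0_\lambda|$ on $I_1$. Lemma 4.1 gives $u^0\in V_{L+O(1)}$ and $m\le\|p^0\|_\infty\lesssim K^{d/2}$. The modulus $|u^0_\lambda|$ is constant on translation orbits, which have $2^{Ld}$ elements. Hence $|u^0_\lambda|\lesssim K^{-d/2}$ on $I_1$.

To control the coarse part, we find an alias of $\omega$ inside $S$. By (1.4) and compactness, every real number has an integer translate, in a fixed bounded interval, at which $|\hat\phi|$ exceeds a fixed positive constant. As $\Lambda_0$ is large, there is $\nu\in S\setminus\{\omega\}$ with
$$
\nu\equiv\omega\pmod{2^L},\qquad |\hat\Phi(2^{-L}\nu)|\gtrsim1.
$$
By symmetry, $Q_Lu^0=\beta\sum_ne_\omega(2^{-L}n)\Phi_{L,n}$ for a scalar $\beta$. Its Fourier coefficient at $\nu$ is $\beta2^{Ld/2}\hat\Phi(2^{-L}\nu)$. Since $\widehat{u^0}(\nu)=0$,
$$
|\beta|2^{Ld/2}\lesssim\|u^0-Q_Lu^0\|_1\lesssim K^{-d/2}m.
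$$
This proves the last bound in (4.6). It also gives $1\le\|u^0\|_1\lesssim K^{-d/2}m$, so $m\asymp K^{d/2}$. If $2^L$ divides $K'$, then $Q_Lu^0$ is constant, and this constant is $\widehat{u^0}(0)=0$.

It remains to make $p^0w$ orthogonal to $V_L$. Since $p^0\perp V_L$, we have $\langle p^0w,\Phi_{L,n}\rangle=(e_\omega w_1)(2^{-L}n)$, where
$$
w_1(x)=\int p^0(t)\big(w(x+t)-w(x)\big)\Phi_{L,0}(t)\,dt=O\big(\delta(x)/K+K^{-2}\big).
$$
The spectrum of $w_1$ lies in the fixed finite set $\operatorname{spec}w$. Define $w_2$, with the same spectrum, and $p$ by
$$
\hat w_2(k)=2^{Ld/2}\,\hat w_1(k)\Big/\overline{\hat\Phi(2^{-L}(\nu+k))},\qquad p=p^0w-e_\nu w_2.
$$
Then $p\perp V_L$, because
$$
\langle e_k,\Phi_{L,n}\rangle=2^{-Ld/2}e_k(2^{-L}n)\overline{\hat\Phi(2^{-L}k)}. \tag{4.8}
$$
The denominators in $\hat w_2$ differ from their value at $k=0$ by $O(1/K)$, and $\hat w_1(k)=O(1/K)$. Hence $|w_2|\lesssim K^{d/2}(\delta/K+K^{-2})$. It follows that
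$$
p_\lambda=w(x_\lambda)p^0_\lambda+O(\delta_\lambda/K+K^{-2}),\qquad\lambda\in I_1.
$$
Now use $1-w\asymp\delta^2$ and $\delta/K\le\varepsilon\delta^2+\varepsilon^{-1}K^{-2}$, with $\varepsilon$ small and fixed. This gives (a) and (4.7). ∎

### 4.3 Proof of Theorem 2.3(i)

Use the axis configuration. We seek a narrow transversal profile whose scaling coefficients are positive at every level $j\ge L$. With $|n|=\operatorname{dist}(n,2^L\mathbb Z)$, put
$$
\theta=2^{L/2}\sum_{n\bmod2^L}e^{-\varepsilon|n|}\phi_{L,n},\qquad \theta_0(t)=2^Le^{-\varepsilon2^L|t|}.
$$
The function $\theta_0$ changes by a factor $1+O(\varepsilon)$ on the support of any $\phi_{j,n}$ with $j\ge L$. Since $\phi$ is bounded and its translates sum to one, $\theta=(1+O(\varepsilon))\theta_0$. Therefore
$$
2^{j/2}\langle\theta,\phi_{j,n}\rangle=(1+O(\varepsilon))\,\theta_0(2^{-j}n),\qquad j\ge L,
$$
uniformly in $j$. Fix $\varepsilon$ so small that these factors lie in $[1/2,2]$. Define
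$$
b(x)=\prod_{i=2}^d\theta(x_i),\qquad v=(u^0-Q_Lu^0)\,b,\qquad f_0=-(Q_Lu^0)\,b.
$$
As $u^0$ depends only on $x_1$, we have $f_0\in V_L$.

For each $j\ge L$, the function $\theta$ is a combination of the $\phi_{j,n}$. Thus $v$, like $u^0-Q_Lu^0$, involves only wavelets of type $\psi\otimes\phi\otimes\dots\otimes\phi$ in $I_1$. Its coefficients are exactly
$$
v_\lambda=b_\lambda u^0_\lambda,\qquad 0<b_\lambda\asymp\prod_{i=2}^d\theta_0(x_{\lambda,i}).
$$
The coefficient $u^0_\lambda$ does not depend on the transversal position. Averaged over that position, $b_\lambda$ is $\asymp1$ and $b_\lambda\delta_\lambda^2$ is $O(K^{-2})$. So (4.6) and (4.7) give condition (b) of Proposition 4.2 with $B=K$.

Finally, $v-f_0=u^0(x_1)b(x_2,\dots,x_d)$. Its Fourier coefficients are $O(1)$, and they vanish when $|k_1|<K'$. This is condition (c). If $2^L$ divides $K'$, then $f_0=0$. ∎

### 4.4 Proof of Theorem 2.3(ii)

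Use the diagonal configuration, and put
$$
b=\prod_{i=2}^d\mathcal J_{B/d}(y_i),\qquad v=\sum_{\mu\in I_1}b(x_\mu)u^0_\mu\psi_\mu,\qquad f_0=-\sum_{\mu\in I_0}b(x_\mu)u^0_\mu\psi_\mu.
$$
The polynomials $b$ and $b(1-w)$ have degree less than $2^L$ in each variable. Their averages over any translation orbit therefore equal their integrals, which are $1$ and $O(B^{-2})$. With (4.6) and (4.7), this gives condition (b).

By the last bound in (4.6) and the bound on $\mathcal J_N'$,
$$
|v-f_0-bu^0|\lesssim\frac BK\prod_{i=2}^dB(1+B|y_i|)^{-4}.
$$
The $L^2$ norm of the right side is $O(B^{(d+1)/2}/K)=O(1)$.

Every frequency of $u^0$ other than $\omega$ lies outside $S$, and its coordinates belong to $K'+2^L\mathbb Z$. By the hypothesis on $K$, and since $2^L>B+1$, one of its coordinates has modulus greater than $K+B$. The spectrum of $b$ lies in $\square_B$, so
$$
P_\Omega(bu^0)=P_\Omega(be_\omega).
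$$
Each frequency $k$ of $b$ has $\sum_ik_i=0$, while $\omega+k\in\Omega$ forces $k_i\le1$ for all $i$. Only $O(1)$ frequencies satisfy both conditions, and $|\hat b|\le1$. This proves (c). Again $f_0=0$ if $2^L$ divides $K'$. ∎

### 4.5 Proof of Theorem 2.3(iii)

Let $\Gamma$ be the diagonal, $2^J=2K$ and $\omega=(K,K)$. Call a wavelet *active* if it has level $J$ and type $\phi\otimes\psi$ or $\psi\otimes\phi$.

*Step 1: a plane wave.* Write $\hat\phi(2t)=m_0(t)\hat\phi(t)$ and $\hat\psi(2t)=m_1(t)\hat\phi(t)$. After a sign change and an integer translation of $\psi$, which do not affect the problem,
$$
m_1(t)=e^{-2\pi it}\,\overline{m_0(t+1/2)}.
$$
Put $\varrho=\hat\phi(1/2)$. Since the filter is real, $\hat\psi(1/2)=-i\varrho$ and $\hat\psi(1)=-\varrho$. Also, $\hat\phi$ vanishes at the non-zero integers and $\hat\psi$ at the even integers.

For the Daubechies filter of order $N$ one has [12]
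$$
1-|m_0(t)|^2=c_N\int_0^{\sin^2\pi t}\big(x(1-x)\big)^{N-1}dx.
$$
The right side is a convex function of $\sin^2\pi t\in[0,1/2]$, and it equals $\sin^2\pi t$ at both endpoints. Thus $|m_0(t)|\ge\cos\pi t$ for $|t|\le1/4$. The product formula for $\hat\phi$ gives $|\hat\phi(t)|\ge\sin(\pi t)/(\pi t)$ for $|t|\le1/2$. In particular $|\varrho|\ge2/\pi$. Since $|\hat\phi|^2+|\hat\psi|^2\le1$, we also get
$$
|\hat\psi(t)|^2\le|\hat\phi(t)\hat\psi(t)|\le\tfrac12,\qquad|t|\le\tfrac14.
$$

Let $\gamma_0=i2^J\varrho^{-2}$ and $\alpha_\lambda=\gamma_0\int e_{-\omega}\psi_\lambda$. The facts above give the following values.

| Wavelet | $\alpha_\lambda$ |
|---|---|
| active, at position $2^{-J}n$ | $(-1)^{n_1+n_2}$ |
| $\psi\otimes\psi$ at level $J$ | $\pm i$ |
| $\psi\otimes\psi$ at level $J-1$ | $2i$ |
| any other wavelet of level below $J$ | $0$ |
| level above $J$ | modulus at most $\pi^2/16$ |

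*Step 2: the certificate.* Map the unit disc conformally onto the rectangle $\{|\operatorname{Re}\zeta|<1,\ |\operatorname{Im}\zeta|<1/4\}$, fixing $0$. Average this map over small rotations of the disc against a smooth probability density. The result $\Theta$ is analytic, is smooth up to the boundary, and takes values in the closed rectangle. Moreover $\Theta(0)=0$, and $\operatorname{Re}\Theta=1$ on a boundary arc. Define
$$
F=\Theta\big(\tfrac12e_{(2,1)}+\tfrac12e_{(1,2)}\big).
$$
This is a fixed smooth function, symmetric in $x_1,x_2$, with spectrum in $\{k_1,k_2\ge1\}$. The argument of $\Theta$ has modulus $|\cos\pi(x_1-x_2)|$. Harnack's inequality for $1\pm\operatorname{Re}\Theta$ therefore gives $|\operatorname{Re}F|\le1-c\delta^2$.

For a smooth function $\tilde F$ and an active $\lambda$, Taylor's formula gives
$$
\gamma_0\int\tilde Fe_{-\omega}\psi_\lambda=\alpha_\lambda\big(\tilde F+K^{-1}\beta\cdot\nabla\tilde F\big)(x_\lambda)+O\big(K^{-2}\|\tilde F\|_{C^2}\big).
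$$
Here $\beta$ is a fixed vector $(\beta_1,\beta_2)$ for one active type, and $(\beta_2,\beta_1)$ for the other. Choose
$$
\tilde F=F-K^{-1}(\beta_1+\beta_2)\partial_1F,\qquad p^1=\operatorname{Re}(\gamma_0\tilde Fe_{-\omega}).
$$
By symmetry $\partial_1F-\partial_2F=O(\delta)$. Hence, for active $\lambda$,
$$
p^1_\lambda=(-1)^{n_1+n_2}\operatorname{Re}F(x_\lambda)+O(\delta_\lambda/K+K^{-2}). \tag{4.9}
$$
For the other $\lambda\in I_1$ we have $p^1_\lambda=\operatorname{Re}(\alpha_\lambda F(x_\lambda))+O(1/K)$. By the table and the bounds $|\operatorname{Im}F|\le1/4$ and $|F|\le\sqrt{17}/4$, this has modulus at most $2/3$.

Now truncate and orthogonalize:
$$
p=\operatorname{Re}\ \gamma_0\sum_{1\le k_1,k_2\le2^{L-1}}\widehat{\tilde F}(k)\left(e_{k-\omega}-\frac{\overline{\hat\Phi(2^{-L}(k-\omega))}}{\overline{\hat\Phi(2^{-L}k)}}\,e_k\right).
$$
The spectrum of $p$ lies in $\square_{K-1}$, and $p\perp V_L$ by (4.8). The quotient is $O(|k|^2K^{-2})$, because $2^{-L}K$ is a non-zero integer. Since $\widehat{\tilde F}$ decays rapidly, $\|p-p^1\|_\infty\lesssim K^{-1}$. Thus $p_\lambda=p^1_\lambda+O(K^{-2})$ on $I_1$, and condition (a) holds with $B=K$.

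*Step 3: cancelling the aliases.* Let $R(t)=m_0(t/2)m_0(t/2+1/2)$. This is a $1$-periodic trigonometric polynomial with real coefficients, and $R(1/2)=1/2$. The refinement equations give
$$
\hat\phi(\pm t)\hat\psi(\mp t)=e^{\pm\pi it}R(\pm t)\,|\hat\phi(t/2)|^2. \tag{4.10}
$$
On $\mathbb Z/2^J\mathbb Z$ put $c_0(n)=(-1)^ne^{-\varepsilon|n|}$, with $|n|$ the cyclic distance to $0$. Write $\hat c(t)=\sum_nc(n)e^{-2\pi int}$ for $t\in2^{-J}\mathbb Z$, and define real sequences $c_1,c_2$ by
$$
\hat c_1(t)=R(-t)\hat c_0(t),\qquad \hat c_2(t)=-e^{2\pi it}R(t)\hat c_0(t).
$$
Both multipliers are fixed finite filters with value $1/2$ at $t=1/2$. Hence $c_i(n)=(1/2+O(\varepsilon))c_0(n)$. Fix $\varepsilon$ so that these factors are at least $1/4$, and let
$$
v^0=\sum_{n_1,n_2}\Big(c_1(n_1-n_2)\,\phi_{J,n_1}\otimes\psi_{J,n_2}+c_2(n_1-n_2)\,\psi_{J,n_1}\otimes\phi_{J,n_2}\Big).
$$
Its spectrum lies in $\{k_1+k_2\in2K\mathbb Z\}$. For $k_2=-k_1$ and $t=2^{-J}k_1$, identity (4.10) gives
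$$
\widehat{v^0}(k)=\hat c_1(t)\hat\phi(t)\hat\psi(-t)+\hat c_2(t)\hat\psi(t)\hat\phi(-t)=0.
$$
So the spectrum of $v^0$ lies in $\{|k_1+k_2|\ge2K\}$. Also $\|v^0\|_1\lesssim1$ and $\|v^0\|_2\lesssim K^{1/2}$.

*Step 4: localization.* Choose a smooth $\xi\ge0$, not identically zero, supported where $\operatorname{Re}F(t,t)=1$. Put
$$
v=\sum_\lambda\xi(x_{\lambda,1})v^0_\lambda\psi_\lambda,\qquad f_0=0.
$$
Then $\|v\|_{\ell^1}\asymp K$ and $\sum_\lambda\delta_\lambda^2|v_\lambda|\lesssim K^{-1}$. For $x_1\in\operatorname{supp}\xi$, the smooth non-negative function $1-\operatorname{Re}F$ vanishes at $(x_1,x_1)$, so it is $O(\delta^2)$. The sign of $v_\lambda$ is $(-1)^{n_1+n_2}$. Thus (4.9) gives condition (b).

Regard $\xi$ as a function of $x_1$. Then $\|v-\xi v^0\|_2\lesssim K^{-1/2}$. For $k\in\square_K$, the location of the spectrum of $v^0$ and the decay of $\hat\xi$ give
$$
|\widehat{\xi v^0}(k)|\lesssim(1+2K-|k_1+k_2|)^{-2}.
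$$
At most $2(l+1)$ points of $\square_K$ have $2K-|k_1+k_2|=l$. Hence $\|P_\Omega v\|_2\lesssim1$, which is condition (c). ∎

### 4.6 Proof of Theorem 2.5

Take $L=j-l_0$ with $l_0$ large and fixed. In each of the three cases, Sections 4.3–4.5 provide a function $v_j$ satisfying Proposition 4.2, with $f_0=0$, $M\lesssim1$ and $B^{(d-1)/2}\asymp K_j^\gamma$.

Fix $t<\gamma$. Let $U_n$ be the set of $f\in\mathcal A^s$ such that, for some $j\ge n$, every $u\in\mathcal R_0(P_{\Omega_j}f)$ satisfies $\|u-f\|_2>nK_j^{t-s}$.

For fixed $j$, all minimizers lie in one finite-dimensional space, and the optimal value is continuous in the data. So minimizers for a convergent sequence of data have a subsequence converging to a minimizer. It follows that $U_n$ is open.

To prove density, use (4.2) to choose $J$ with $2^J\asymp K_j$ and $\|g-Q_Jg\|_2\le\frac12\|g\|_2$ for all $g\in\mathcal S_{\Omega_j}$. Then $P_{\Omega_j}Q_J$ has an inverse of norm at most $2$ on $\mathcal S_{\Omega_j}$. Hence there is $g_j\in V_J$ with
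$$
P_{\Omega_j}g_j=P_{\Omega_j}v_j,\qquad \|g_j\|_2\lesssim1.
$$
Given a finite wavelet sum $f_*$, put $a_j=K_j^{-s}/j$ and $f_j=f_*+a_jg_j$. Then $f_j\to f_*$ in $\mathcal A^s$. By (4.3), every minimizer for the data $P_{\Omega_j}f_j$ satisfies
$$
\|u-f_j\|_2\ge a_j\big(c(f_*)K_j^\gamma-O(1)\big).
$$
Thus $f_j\in U_n$ for large $j$, and $U_n$ is dense. Apply Baire's theorem, intersecting over $n$ and over a sequence $t\uparrow\gamma$.

For the last assertion take $L=j+3$ instead. Then $2^{2-L}K_j=r/2+2^{-j-1}$. For odd $r$, condition (2.2) holds with $\sigma=1/4$, and for large $r$ so does (2.1). Theorem 2.4(i) gives
$$
\|u-f\|_2\le(1+\kappa_2)\|f-Q_Lf\|_2=O(K_j^{\gamma-s}).\qquad∎
$$

## 5 Proofs of the upper bounds

### 5.1 Preliminary results

We test the error against the certificate multiplied by a slowly varying weight. The first lemma controls the coarse coefficients, where the certificate gives no sign information about the error. The operator $T$ is as in Section 2.3.

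**Lemma 5.1.** *Let $A\ge1$, and let $\Lambda_0$ be sufficiently large in terms of $A$. Suppose that $W>0$ satisfies*
$$
W(x)\le W(y)(1+2^L|x-y|)^{d+1}. \tag{5.1}
$$
*Let $h$ be a finite wavelet sum, and let $g\in L^2$ satisfy*
$$
\operatorname{Re}(h_\mu\overline{g_\mu})\ge W(x_\mu)|h_\mu|\quad(\mu\in I_1),\qquad |g_\mu|\le AW(x_\mu)\quad(\mu\in I_0). \tag{5.2}
$$
*Then, with $C_2$ independent of $A$, $\Lambda_0$ and $\Lambda$,*
$$
\sum_{\mu\in I}W(x_\mu)|h_\mu|\le2\operatorname{Re}\langle h,g\rangle+C_2A\,2^{Ld/2}\int W|Th|.
$$

*Proof.* In this proof, constants depend only on $d$, the wavelet and $\chi$. Let $X$ be the left side, and let $X_0$ be its part over $I_0$. By (5.2),
$$
X\le\operatorname{Re}\langle h,g\rangle+(A+1)X_0.
$$
Writing $h_\mu=\langle Th,\psi_\mu\rangle+\langle h,\psi_\mu-T\psi_\mu\rangle$, we obtain
$$
X_0\le C2^{Ld/2}\int W|Th|+\int|h|Z,\qquad Z=\sum_{\mu\in I_0}W(x_\mu)|\psi_\mu-T\psi_\mu|.
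$$

The function $\Phi_{L,n}-T\Phi_{L,n}$ is the periodization of $2^{Ld/2}\Delta(2^L\cdot-n)$, where
$$
\Delta=\Phi-\Phi*\big(N^d\check\chi(N\cdot)\big),\qquad N=2^{-L}K.
$$
Uniformly in $N\ge1$ we have $|\Delta(x)|\le C(1+|x|)^{-2d-2}$. Also $\|\Delta\|_{L^1(\mathbb R^d)}\to0$ as $N\to\infty$. Hence the periodic function
$$
Y(x)=\sum_{n\in\mathbb Z^d}(1+|x-n|)^{d+1}|\Delta(x-n)|
$$
is uniformly bounded, and its mean tends to zero. So $\eta=\|Y\|_2\to0$ as well.

By (5.1), $Z(x)\le2^{Ld/2}W(x)Y(2^Lx)$. The support of each $\psi_\mu$, $\mu\in I$, meets boundedly many dyadic cubes of side $2^{-L}$. The Cauchy–Schwarz inequality therefore gives $\int|\psi_\mu|Z\le C\eta W(x_\mu)$, and so $\int|h|Z\le C\eta X$. Choose $\Lambda_0$ so that $(A+1)C\eta\le1/2$ whenever $N\ge\Lambda_0$. ∎

Multiplying a certificate by a weight moves its spectrum out of $\Omega$. We prevent this by using analytic weights near one pair of opposite faces.

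Let $\Omega$ be as in Theorem 2.4. Choose $\mathbf n\in\mathbb Z^d$ with $\mathbf a_1\cdot\mathbf n>0$ and $\mathbf a_i\cdot\mathbf n=0$ for $i\ge2$. Write $m(D)$ for the Fourier multiplier with symbol $m(\mathbf a_1\cdot k/K)$.

Let $s\ge0$ be a bounded non-zero function on $\mathbb T$, and let $0<\alpha<1$ and $0<\varepsilon<1/2$. For $K$ large in terms of $\varepsilon$, put $\rho=1-(\varepsilon^2K)^{-1}$ and
$$
G(t)=\int_{\mathbb T}\frac{1+\rho e^{2\pi i(t-t')}}{1-\rho e^{2\pi i(t-t')}}\,s(t')\,dt',\qquad H(x)=G(\mathbf n\cdot x)^\alpha.
$$

**Lemma 5.2.** *We have $|\arg H|\le\alpha\pi/2$ and*
$$
|H(x)/H(y)-1|\le(1+C\varepsilon^2K|x-y|)^2-1. \tag{5.3}
$$
*Let $p\in\mathcal S_\Omega$ with $\|p\|_{\ell^\infty}\le1$. Let $m_\pm$ satisfy $\|m_\pm\|_{C^2[-2,2]}\lesssim1$ and $m_\pm(\pm1)=0$. Then there is $g\in\mathcal S_\Omega$ such that $|g|\lesssim K^{d/2}|H|$ and, for all $\mu\in I$,*
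$$
g_\mu=H(x_\mu)\,(m_+(D)p)_\mu+\overline{H(x_\mu)}\,(m_-(D)p)_\mu+O(\varepsilon|H(x_\mu)|). \tag{5.4}
$$
*The constants do not depend on $s$, $\alpha$ or $\varepsilon$.*

*Proof.* The function $G$ is the restriction, to the circle of radius $\rho$, of an analytic function with positive real part. This gives the bound on $\arg H$, and shows that the spectrum of $H$ lies in $\{l\mathbf n:l\ge0\}$.

By the Schwarz–Pick lemma, the logarithm of that analytic function is $1$-Lipschitz for the metric $2|d\zeta|/(1-|\zeta|^2)$. Consequently
$$
|\log G(t)-\log G(t')|\le2\log(1+C\varepsilon^2K|t-t'|),
$$
which proves (5.3).

Let $H^\flat(x)=(G^\alpha*\mathcal J_N)(\mathbf n\cdot x)$ with $N=\varepsilon K/(\mathbf a_1\cdot\mathbf n)$. The first two absolute moments of $\mathcal J_N$ are $O(N^{-1})$ and $O(N^{-2})$. The last display therefore gives $|H^\flat-H|\lesssim\varepsilon|H|$.

A multiplier $m(D)$ is a superposition of translations, so its norm on $L^\infty$ is at most $\|\hat m\|_{L^1(\mathbb R)}$. Only the values on $[-1,1]$ matter on $\mathcal S_\Omega$. Thus $\|m_\pm(D)p\|_\infty\lesssim K^{d/2}$ by Lemma 4.1.

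Let $\xi$ be a smooth function equal to one on $[-1,1]$ and supported in $[-2,2]$. Put
$$
\tilde m_\pm(t)=m_\pm(t)\big(1-\xi((t\mp1)/\varepsilon)\big).
$$
Since $m_\pm(\pm1)=0$, the functions $t\mapsto m_\pm(\pm1+\varepsilon t)\xi(t)$ have $C^2$ norm $O(\varepsilon)$. The quantity $\|\hat m\|_{L^1}$ is invariant under affine changes of variable. Hence
$$
\|(m_\pm-\tilde m_\pm)(D)p\|_\infty\lesssim\varepsilon K^{d/2}.
$$

Now define
$$
g=H^\flat\,\tilde m_+(D)p+\overline{H^\flat}\,\tilde m_-(D)p.
$$
The frequencies of $\tilde m_+(D)p$ satisfy $-K\le\mathbf a_1\cdot k\le(1-\varepsilon)K$. Multiplication by $H^\flat$ increases $\mathbf a_1\cdot k$ by an amount in $[0,\varepsilon K]$, and leaves the other $\mathbf a_i\cdot k$ unchanged. The second term is symmetric, so $g\in\mathcal S_\Omega$.

Finally, (5.3) gives $H=(1+O(\varepsilon^2))H(x_\mu)$ on the support of $\psi_\mu$. Together with $\|\psi_\mu\|_1\lesssim K^{-d/2}$, the estimates above prove (5.4). ∎

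### 5.2 Proof of Theorem 2.4

Let $u\in\mathcal R_0(P_\Omega f+z)$ with $f\in V_L$, and let $p$ be a certificate. Put $h=u-f$, and assume $h\ne0$. Then $h\in V_{L+O(1)}$, $P_\Omega h=z$, and $h_\mu\overline{p_\mu}=|h_\mu|$ for $\mu\in I_1$. Choose $\chi$ supported in $\{x:|\mathbf a_i\cdot x|\le1\text{ for all }i\}$, so that $Th=Tz$.

For small $\varepsilon$, every positive multiple $W$ of $|H|$ satisfies (5.1), by (5.3). In each part we shall verify (5.2) for such a weight and for the function $g$ of Lemma 5.2, with $A$ independent of $\Lambda_0$ and $\Lambda$. Since $\langle h,g\rangle=\langle z,g\rangle$, Lemma 5.1 then yields
$$
\sum_{\mu\in I}|H(x_\mu)||h_\mu|\lesssim K^{d/2}\|H\|_2\|z\|_2. \tag{5.5}
$$

Divide $\mathbb T$ into $K$ equal arcs $E_i$, and define the slab masses
$$
s_i=\sum_{\mu\in I:\ \mathbf n\cdot x_\mu\in E_i}|h_\mu|.
$$
Once $\varepsilon$ is fixed, positivity of the Poisson kernel gives $|G|\gtrsim s$ for every $s\ge0$ that is constant on these arcs.

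*Part (i).* Let $\theta=2\pi2^{-L}K$ and $\vartheta=\operatorname{dist}(\theta,\pi\mathbb Z)$. By (2.2),
$$
\sigma\pi/2\le\vartheta\le(1-\sigma)\pi/2.
$$
Choose the two signs in $Up=\pm p(\cdot\pm2^{-L}\mathbf a_1)$ so that $U=m_U(D)$ has $m_U(1)=e^{i\vartheta}$. Then $m_U(-1)=e^{-i\vartheta}$. Up to sign, $U$ permutes each of the families $I_0$ and $I_1$. So the coefficients of $p$, $Up$ and $U^{-1}p$ are bounded by $1$ on $I_1$ and by $C_1$ on $I_0$.

Take $\alpha=1/2+\sigma/4$. The two numbers $1-e^{\pm i\vartheta}$ span a sector about the positive axis, of half-angle
$$
\frac{\pi-\vartheta}2\ge\frac{\alpha\pi}2+\frac{\sigma\pi}8.
$$
Put $\ell_0(\zeta)=c_\sigma\operatorname{Re}\zeta$, and define real-linear maps $\ell_1,\ell_2:\mathbb C\to\mathbb R$ by
$$
\zeta=\ell_0(\zeta)+\ell_1(\zeta)(1-e^{i\vartheta})+\ell_2(\zeta)(1-e^{-i\vartheta}). \tag{5.6}
$$
If $c_\sigma>0$ is small enough, then on the sector $|\arg\zeta|\le\alpha\pi/2$,
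$$
2c|\zeta|\le\ell_0(\zeta)\le C|\zeta|,\qquad0\le\ell_1(\zeta),\ell_2(\zeta)\le C|\zeta|,
$$
where $c$ and $C$ depend only on $\sigma$.

Define $m_\pm$ by the following identity in $\zeta\in\mathbb C$:
$$
\zeta m_+(t)+\bar\zeta m_-(t)=\ell_0(\bar\zeta)+\ell_1(\bar\zeta)\big(1-m_U(t)\big)+\ell_2(\bar\zeta)\big(1-\overline{m_U(t)}\big).
$$
By (5.6), the right side equals $\bar\zeta$ at $t=1$ and $\zeta$ at $t=-1$. Hence $m_\pm(\pm1)=0$, and Lemma 5.2 applies. With each $\ell_i$ evaluated at $\overline{H(x_\mu)}$, it gives
$$
g_\mu=\ell_0\,p_\mu+\ell_1\big(p_\mu-(Up)_\mu\big)+\ell_2\big(p_\mu-(U^{-1}p)_\mu\big)+O(\varepsilon|H(x_\mu)|).
$$
For $\mu\in I_1$, the terms with $\ell_1$ and $\ell_2$ contribute non-negatively to $\operatorname{Re}(h_\mu\overline{g_\mu})$. This is because $h_\mu\overline{p_\mu}=|h_\mu|$ and $|(U^{\pm1}p)_\mu|\le1$. So for small $\varepsilon$, condition (5.2) holds with $W=c|H|$ and with $A$ depending only on $\sigma$ and $C_1$. This proves (5.5).

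Choose $s=s_i^{1/\alpha}$ on $E_i$. The left side of (5.5) is then $\gtrsim\sum_is_i^2$. Since $2\alpha>1$, conjugation is bounded on $L^{2\alpha}(\mathbb T)$ by the theorem of M. Riesz [13]. Hence
$$
\|H\|_2^2=\int|G|^{2\alpha}\lesssim\int s^{2\alpha}=K^{-1}\sum_is_i^2.
$$
Substituting in (5.5), we conclude that
$$
\|h\|_2\le\Big(\sum_is_i^2\Big)^{1/2}\lesssim K^{(d-1)/2}\|z\|_2.
$$

*Part (ii).* Take $\alpha=q-1$ and $m_\pm(t)=(1\mp t)/2$. Since $m_++m_-=1$ and $H=(1+O(\alpha))|H|$, formula (5.4) becomes
$$
g_\mu=|H(x_\mu)|\big(p_\mu+O(\alpha+\varepsilon)\big).
$$
For small $\alpha$ and $\varepsilon$, condition (5.2) holds with $W=|H|/2$ and $A=2C_1+1$. So (5.5) holds again.

Choose $s=s_i$ on $E_i$, and put $\Sigma=(\sum_is_i^q)^{1/q}$. For $\alpha\le1/4$ we have $|G|^{2\alpha}\le\sqrt2\operatorname{Re}G^{2\alpha}$. The mean value property and Hölder's inequality give
$$
\|H\|_2\lesssim\Big(\int s\Big)^\alpha\le(K^{-1/q}\Sigma)^\alpha.
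$$
The left side of (5.5) is $\gtrsim\Sigma^q$, and $\alpha/q=1/q'$. Thus $\Sigma\lesssim K^{d/2-1/q'}\|z\|_2$. Since $h$ involves boundedly many levels of the basis $\{\psi_\mu\}_{\mu\in I}$,
$$
\|h\|_q\lesssim K^{d/2-d/q}\Big(\sum_{\mu\in I}|h_\mu|^q\Big)^{1/q}\le K^{d/2-d/q}\,\Sigma\lesssim K^{(d-1)/q'}\|z\|_2.\qquad∎
$$

### 5.3 Proof of Theorem 2.6

Let $f_0\in V_L$ be arbitrary, and put
$$
h=u-f_0,\qquad r=T(y-u),\qquad b=T(f-f_0+z).
$$
Then $Th=b-r$. The optimality condition for (2.4) provides $\zeta\in L^\infty$ such that
$$
|\zeta|\le K^{d/2},\qquad r\bar\zeta=K^{d/2}|r|,
$$
and such that $p=T\zeta$ satisfies (4.1). In particular $h\in V_{L+O(1)}$.

Fix $x_0\in\mathbb T^d$, and let
$$
W(x)=(1+\varepsilon K|x-x_0|)^{-d-1},\qquad g=2T(W\zeta).
$$
Then $|W(x)/W(x')-1|\le(1+\varepsilon K|x-x'|)^{d+1}-1$. The kernel of $T$ decays rapidly on the scale $1/K$, so $|g-2Wp|\lesssim\varepsilon K^{d/2}W$. Hence
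$$
g_\mu=W(x_\mu)\big(2p_\mu+O(\varepsilon)\big),\qquad\mu\in I.
$$
For small $\varepsilon$, conditions (5.1) and (5.2) hold with $A=2C_1+1$. Moreover,
$$
\operatorname{Re}\langle h,g\rangle=2\operatorname{Re}\int W(b-r)\bar\zeta\le2K^{d/2}\int W(|b|-|r|).
$$
Enlarge $\Lambda_0$ so that $C_2A\le4\Lambda_0^{d/2}$. The terms containing $r$ in Lemma 5.1 then have a non-positive sum, and
$$
\sum_{\mu\in I}W(x_\mu)|h_\mu|\le8K^{d/2}\int W|b|.
$$
Keeping only the indices whose supports contain $x_0$, we obtain
$$
|h(x_0)|\lesssim\int\frac{K^d\,|b(x)|}{(1+\varepsilon K|x-x_0|)^{d+1}}\,dx.
$$
By Young's inequality, $\|h\|_q\lesssim\|b\|_q\lesssim\|f-f_0\|_q+\|z\|_q$. Minimizing over $f_0$ proves the first claim. The claim for $\tilde u$ follows from
$$
\tilde u-f=(u-f)-P_\Omega(u-f)+z.\qquad∎
$$

## 6 An explicit example

Take Haar wavelets, $d=2$, $K=2^j$ and $\Omega=\square_K$. Divide the torus into $4K\times4K$ pixels. Let $v$ equal $(-1)^n$ on the $n$-th diagonal pixel, $0\le n<4K$, and zero elsewhere. Then $\|v\|_{\ell^1}=1$ and $\|v\|_2=(4K)^{-1/2}$.

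The spectrum of $v$ lies in $\{k_1+k_2\equiv2K\bmod4K\}$, which meets $\Omega$ only at two corners. A direct computation gives
$$
y=P_\Omega v=\frac4{\pi^2K}\sin2\pi K(x_1+x_2).
$$
By the table in Section 4.5, the function $p=\frac12\pi^2K\sin2\pi K(x_1+x_2)$ has $\|p\|_{\ell^\infty}=1$. Since $\langle v,p\rangle=1$, the function $v$ solves (1.1).

Thus a faint plane wave filling the whole image has, as a consistent $\ell^1$ reconstruction, a line one pixel wide. The amplification is
$$
\frac{\|v\|_2}{\|y\|_2}=\frac{\pi^2}{4\sqrt2}\sqrt K,
$$
which is about $20$ for $257\times257$ samples. In this example the minimizer is not unique, since one may average translates of $v$. The factors $w$ and $F$ in Section 4 remove that freedom.

## 7 Concluding remarks

For periodic images, consistent $\ell^1$ reconstruction does not share the $L^2$ guarantee of least squares. On non-resonant diamonds it loses exactly the factor $K^{(d-1)/2}$, which corresponds to concentration on a line. A smoothly tapered $L^1$ data term, followed by reinsertion of the samples, restores the guarantee.

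The lower bounds are worst-case statements and say nothing about typical random noise. The exact $L^2$ order remains open for balls, for cubes and at resonant bandwidths. We have also not treated boundary-adapted wavelets or sampling above the Nyquist density, both of which appear in [15].
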